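# A Short Proof of Input–Output Data-Driven Stabilization of Continuous-Time Linear MIMO Systems under Interval Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Bosso, Wang, Saussié, and Yi showed that a controllable and observable continuous-time linear plant of known order can be stabilized from one noise-free input–output trajectory, provided that the filtered data are sufficiently exciting. Their design combines Kreisselmeier's filter, tuned with distinct negative poles, and a linear matrix inequality (LMI). We give a short, self-contained proof of their theorem, including feasibility of the LMI. The idea is to multiply the data equation of the plant–filter cascade by a left eigenvector of the closed loop. For an eigenvalue with nonnegative real part, the LMI and the excitation turn this vector into an uncontrollable mode of the plant, which is impossible. The proof uses neither a block-triangular state decomposition nor the stabilizability of a non-minimal realization.

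## I. Introduction

Direct data-driven control replaces the model in a Lyapunov inequality by measured trajectories. With output measurements, the state is in turn replaced by a longer vector built from inputs and outputs. For multi-input multi-output (MIMO) plants, this vector is often confined to a proper subspace. One must then explain why a gain designed on that subspace stabilizes the whole loop.

In *discrete time*, the basic state-feedback LMIs appear in [1], [2]. Rank-deficient input–output data are treated in [3], and stabilization from data in a low-dimensional subspace in [4]. The role of stabilizability as prior knowledge is characterized in [5].

In *continuous time*, [6], [7] obtain output-feedback controllers from filtered data, for single-input single-output plants and for plants with a uniform observability index, respectively. Gao et al. [8] remove these restrictions by using Kreisselmeier's filter [9]. Later works carry their construction over to optimal control [10], quantify the rank deficiency of filtered data [11], or analyze other designs [12], [13].

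The only proof of the main theorem of [8] known to us is the original one. It has four stages:

1. A canonical non-minimal realization is constructed. Its stabilizability is taken from [7, Corollary 1], which rests on a Kalman decomposition.
2. A second decomposition, based on the data, is shown to be block triangular with a stable residual block.
3. The results of [1] are applied to the leading block.
4. A perturbation argument passes to the implemented controller.

We keep the algorithm of [8] and replace this analysis. For a controllable and observable plant of known order, noise-free data, and a filter with distinct negative poles, our contributions are the following.

**C1** Under interval excitation, we prove [8, Theorem 1] by one left-eigenvector computation on the cascade of plant and filter. Both conclusions of that theorem follow by restricting the same Hurwitz matrix to an invariant subspace.

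**C2** We do not use the reachability inclusion in [8, Assumption 2], which involves unknown matrices. We also show that interval excitation implies it.

Only two textbook theorems are used [15]. The first is pole placement: the spectrum of $A+BK$ (of $A-LC$) can be assigned to any self-conjugate set if $(A,B)$ is controllable (if $(C,A)$ is observable). The second is Lyapunov's theorem: for every Hurwitz $X$ there is $P\succ0$ with $XP+PX^\top\prec0$.

*Notation.* We write $\operatorname{col}$ for vertical stacking, $\operatorname{vec}$ for column-wise vectorization, $\otimes$ for the Kronecker product, $^*$ for conjugate transposition, and $\mathbf 1$ for the vector of ones. We call $Y$ a *restriction* of $X$ if $XW=WY$ for some $W$ of full column rank. Since $W$ maps eigenvectors of $Y$ to eigenvectors of $X$, a restriction of a Hurwitz matrix is Hurwitz.

## II. Problem Statement

The plant is
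$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$. The order $n$ is known and the matrices are not.

**Assumption 1.** *$(A,B)$ is controllable and $(C,A)$ is observable.*

**Problem 1.** *A piecewise continuous input $u$ and the resulting output $y$ are recorded on $[0,t_{\mathtt D}]$, with $t_{\mathtt D}>0$. The state is absolutely continuous and starts from an unknown $x_0$. From this record, find a controller*
$$\dot x_{\rm c}=A_{\rm c}x_{\rm c}+B_{\rm c}y,\qquad u=C_{\rm c}x_{\rm c}+D_{\rm c}y \tag{2}$$
*that makes the origin of the loop (1), (2) globally exponentially stable.*

## III. Proposed Approach

### A. Kreisselmeier's Filter

Throughout, $F\in\mathbb R^{n\times n}$ has distinct negative real eigenvalues $\lambda_1,\dots,\lambda_n$, as in [8]. Set $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\mu:=(p+m)n$. The record is processed by
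$$\begin{aligned}\dot M&=FM+\begin{bmatrix}y^\top\otimes I_n& u^\top\otimes I_n\end{bmatrix}, & M(0)&=0_{n\times\mu},\\ \dot\chi&=\Lambda\chi, & \chi(0)&=\mathbf 1.\end{aligned} \tag{3}$$
These equations are linear. In terms of $z:=\operatorname{col}(\chi,\operatorname{vec}M)$, they read
$$\dot z=F_ez+L_ey+B_eu, \tag{4}$$
where $F_e=\operatorname{diag}(\Lambda,I_\mu\otimes F)$ is Hurwitz. We will not need the entries of $L_e$ and $B_e$.

The theorem of [8] refers to a matrix $A_e$, which we now define. By pole placement, there is $L$ such that $A-LC$ has eigenvalues $\lambda_1,\dots,\lambda_n$. These are distinct, so $T(A-LC)=FT$ for some invertible $T$. Fix any such $L$ and $T$, and put $\theta:=\operatorname{col}(\operatorname{vec}(TL),\operatorname{vec}(TB))$.

Let the $j$th column of $\Gamma\in\mathbb R^{n\times n}$ be the component of $Tx_0$ in the $\lambda_j$-eigenspace of $F$. Then $F\Gamma=\Gamma\Lambda$ and $\Gamma\mathbf 1=Tx_0$, and $\Gamma$ is the unique matrix with $\Gamma\chi(t)\equiv e^{Ft}Tx_0$. Define the matrices $H$ and $A_e$ by
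$$Hz:=T^{-1}(\Gamma\chi+M\theta),\qquad A_e:=F_e+L_eCH. \tag{5}$$
The pair $(A_e,B_e)$ is that of [8, Eq. (30)].

The first lemma is Kreisselmeier's state parametrization [9], together with relations of the kind used in [7], [8]. We prove it for completeness.

**Lemma 1.** *Under Assumption 1, $HA_e=AH$ and $HB_e=B$. Moreover, $x(t)=Hz(t)$ on $[0,t_{\mathtt D}]$.*

*Proof.* We have $[\,y^\top\otimes I_n\;\;u^\top\otimes I_n\,]\theta=TLy+TBu$. Hence, for arbitrary $z,y,u$,
$$\begin{aligned}H(F_ez+L_ey+B_eu)&=T^{-1}(\Gamma\Lambda\chi+FM\theta)+Ly+Bu\\&=(A-LC)Hz+Ly+Bu.\end{aligned}$$
Taking $y=CHz$ gives the two matrix identities. Along the experiment, the same formula shows that $e:=x-Hz$ solves $\dot e=(A-LC)e$. Since $e(0)=0$, we get $e\equiv0$. ∎

### B. The Plant–Filter Cascade

Rather than study $(A_e,B_e)$, we keep the plant state. By (1) and (4), the vector $w:=\operatorname{col}(x,z)$ obeys
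$$\dot w=A_ww+B_wu,\qquad A_w:=\begin{bmatrix}A&0\\L_eC&F_e\end{bmatrix},\quad B_w:=\begin{bmatrix}B\\B_e\end{bmatrix}. \tag{6}$$
This system is already triangular, with the plant and the stable filter on the diagonal. It also describes plant and filter from every initial state, so no transient has to be estimated afterwards.

## IV. Data-Driven Output-Feedback Stabilization

### A. The Data Equation of the Cascade

Let $\mathcal Z:=\int_0^{t_{\mathtt D}}zz^\top\mathrm dt$ and $l:=\operatorname{rank}\mathcal Z$. As in [8, Algorithm 1], take an orthogonal matrix $T_z=\operatorname{col}(T_a,T_b)$, where $T_a$ has $l$ rows, such that $T_z\mathcal ZT_z^\top=\operatorname{diag}(\Sigma_0,0)$ with $\Sigma_0\succ0$. The signals
$$z_a:=T_az,\qquad \dot z_a:=T_a(F_ez+L_ey+B_eu)$$
can be computed from the record at every $t$.

**Assumption 2** (interval excitation).
$$\int_0^{t_{\mathtt D}}\begin{bmatrix}z_a\\u\end{bmatrix}\begin{bmatrix}z_a\\u\end{bmatrix}^\top\mathrm dt\succ0 .$$

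This is one of the two conditions in [8, Assumption 2]. The other is discussed in Remark 2.

For instants $0\le t_1<\dots<t_N\le t_{\mathtt D}$, let $Z_a$, $\dot Z_a$, and $U$ have columns $z_a(t_k)$, $\dot z_a(t_k)$, and $u(t_k)$. Under Assumption 2, the vectors $\operatorname{col}(z_a(t),u(t))$ span $\mathbb R^{l+m}$. The instants can therefore be chosen so that
$$\operatorname{rank}\begin{bmatrix}Z_a\\U\end{bmatrix}=l+m. \tag{7}$$

**Lemma 2.** *Under Assumptions 1 and 2, the matrix $S:=\operatorname{col}(H,I)\,T_a^\top$, which has full column rank, satisfies*
$$S\dot Z_a=A_wSZ_a+B_wU. \tag{8}$$

*Proof.* The signal $T_bz$ is continuous and $\int_0^{t_{\mathtt D}}|T_bz|^2\mathrm dt=\operatorname{tr}(T_b\mathcal ZT_b^\top)=0$. Thus $z=T_a^\top z_a$, and Lemma 1 gives $w=Sz_a$. By (6),
$$r:=S\dot z_a-A_wSz_a-B_wu$$
vanishes almost everywhere. Since $z=T_a^\top z_a$ and $y=CHz$, there is a constant matrix $E$ with $r=E\operatorname{col}(z_a,u)$ at every $t$. Assumption 2 forces $E=0$, so $r$ also vanishes at each $t_k$. ∎

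### B. Controller Synthesis and Main Result

**Algorithm 1** (Gao et al. [8, Algorithm 2]).

1. Run (3) on the record, compute $T_z$, and form batches satisfying (7).
2. Find $Q\in\mathbb R^{N\times l}$ such that
$$Z_aQ=Q^\top Z_a^\top\succ0,\qquad \dot Z_aQ+Q^\top\dot Z_a^\top\prec0. \tag{9}$$
3. Set $K:=UQ(Z_aQ)^{-1}$ and $K_e:=[\,K\;\;0\,]T_z=KT_a$.
4. Return the controller
$$\dot M=FM+\begin{bmatrix}y^\top\otimes I_n&u^\top\otimes I_n\end{bmatrix},\qquad u=K_e\begin{bmatrix}0_n\\ \operatorname{vec}M\end{bmatrix}. \tag{10}$$

After substituting $u$, this controller has the form (2) with $x_{\rm c}=\operatorname{vec}M$ and $D_{\rm c}=0$.

**Theorem 1** (cf. [8, Theorem 1]). *Let Assumptions 1 and 2 hold, and let $F$ have distinct negative real eigenvalues. For any sampling instants satisfying (7), the LMI (9) is feasible. For every solution $Q$, the matrix $A_e+B_eK_e$ is Hurwitz and the controller (10) solves Problem 1.*

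*Proof.* **Step 1: the closed cascade is stable.** Let $Q$ solve (9), and put
$$A_{\rm cl}:=A_w+B_w[\,0\;\;K_e\,],\qquad D:=U-KZ_a.$$
The definition of $K$ gives $DQ=0$. By (7), $D=[\,-K\;\;I_m\,]\operatorname{col}(Z_a,U)$ has full row rank. Since $[\,0\;\;K_e\,]S=K$, equation (8) becomes $S\dot Z_a=A_{\rm cl}SZ_a+B_wD$.

Let $v=[\,v_x\;\;v_z\,]$ be a complex row vector with $vA_{\rm cl}=sv$ and $\operatorname{Re}s\ge0$. We show that $v=0$. With $g:=vS$, we have
$$g\dot Z_a=s\,gZ_a+vB_wD. \tag{11}$$
Multiply on the right by $Qg^*$ and add the complex conjugate:
$$g\big(\dot Z_aQ+Q^\top\dot Z_a^\top\big)g^*=2\operatorname{Re}(s)\,gZ_aQg^*\ge0.$$
By (9), $g=0$. Now (11) reads $vB_wD=0$, so $vB_w=0$ and therefore $vA_w=sv$.

The second block of the last equation is $v_zF_e=sv_z$. Since $F_e$ is Hurwitz, $v_z=0$. What remains is $v_xA=sv_x$ and $v_xB=0$. Thus $v_xA^kB=0$ for all $k\ge0$, and controllability gives $v_x=0$. Hence $A_{\rm cl}$ is Hurwitz.

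**Step 2: both conclusions follow by restriction.** Lemma 1 gives
$$A_{\rm cl}\begin{bmatrix}H\\I\end{bmatrix}=\begin{bmatrix}AH+BK_e\\A_e+B_eK_e\end{bmatrix}=\begin{bmatrix}H\\I\end{bmatrix}(A_e+B_eK_e),$$
so $A_e+B_eK_e$ is Hurwitz. If $(x,M)$ solves (1), (10) from any initial state, then $w=\operatorname{col}(x,0_n,\operatorname{vec}M)$ solves $\dot w=A_{\rm cl}w$. The origin of this loop is therefore globally exponentially stable.

**Step 3: the LMI is feasible.** Choose $K_0$ with $A+BK_0$ Hurwitz. Then $A_0:=A_w+B_w[\,K_0\;\;0\,]$ is Hurwitz, being block triangular with diagonal blocks $A+BK_0$ and $F_e$.

By (7), there is $G$ with $Z_aG=I_l$ and $UG=[\,K_0\;\;0\,]S$. Multiplying (8) by $G$ gives $S(\dot Z_aG)=A_0S$. Thus $\dot Z_aG$ is a restriction of $A_0$ and is Hurwitz. Take $P\succ0$ with $\dot Z_aGP+P(\dot Z_aG)^\top\prec0$. Then $Q=GP$ solves (9). ∎

**Remark 1.** Step 1 ends with Hautus's eigenvector test [14]. Data-based versions of that test are used in [2, Theorem 8] to decide controllability and stabilizability. The substitution $Q=GP$ in Step 3 is that of [1], and the observation $T_bz=0$ occurs in the proof of [8, Lemma 5]. The simplification comes from applying the eigenvector test to the closed cascade through (11).

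**Remark 2.** In [8, Assumption 2], the reachable subspace of $(A_e,B_e)$ is also required to lie in $\operatorname{Im}\mathcal Z$. Under our Assumptions 1 and 2, this holds automatically. Indeed, the lower block of (8) is
$$T_a^\top\dot Z_a=\begin{bmatrix}A_eT_a^\top&B_e\end{bmatrix}\begin{bmatrix}Z_a\\U\end{bmatrix}.$$
By (7), the last factor has a right inverse. Hence $\operatorname{Im}\mathcal Z=\operatorname{Im}T_a^\top$ is $A_e$-invariant and contains $\operatorname{Im}B_e$, so it contains the reachable subspace. A related discrete-time statement is [5, Theorem 10].

## V. Concluding Remarks

We reproved the stabilization theorem of [8], for the same algorithm and with no added hypothesis, from the single data equation (8). Each hypothesis removes one part of a candidate unstable left eigenvector. The LMI gives $vS=0$, excitation gives $vB_w=0$, stability of the filter gives $v_z=0$, and controllability gives $v_x=0$. Interval excitation, which can be checked from the record, is the only condition needed on the experiment. The argument relies on (8) being exact and does not cover noisy data.

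## References

[1] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, pp. 909–924, 2020.

[2] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, pp. 4753–4768, 2020.

[3] M. Alsalti, V. G. Lopez, and M. A. Müller, "Notes on data-driven output-feedback control of linear MIMO systems," *IEEE Trans. Autom. Control*, vol. 70, pp. 6143–6150, 2025.

[4] S. W. R. Werner and B. Peherstorfer, "On the sample complexity of stabilizing linear dynamical systems from data," arXiv:2203.00474, 2022.

[5] A. Shakouri, H. J. van Waarde, T. M. J. T. Baltussen, and W. P. M. H. Heemels, "Data-driven stabilization using prior knowledge on stabilizability and controllability," arXiv:2510.25452, 2025.

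[6] A. Bosso, M. Borghesi, A. Iannelli, G. Notarstefano, and A. R. Teel, "Derivative-free data-driven control of continuous-time linear time-invariant systems," *Eur. J. Control*, art. no. 101309, 2025.

[7] A. Bosso, M. Borghesi, A. Iannelli, G. Notarstefano, and A. R. Teel, "Data-driven control of continuous-time LTI systems via non-minimal realizations," *IEEE Trans. Autom. Control*, vol. 71, no. 9, 2026. Numbering follows arXiv:2505.22505.

[8] H. Gao, A. Bosso, L. Wang, D. Saussié, and B. Yi, "Input–output data-driven stabilization of continuous-time linear MIMO systems," arXiv:2511.06524, 2025.

[9] G. Kreisselmeier, "The generation of adaptive law structures for globally convergent adaptive observers," *IEEE Trans. Autom. Control*, vol. 24, no. 3, pp. 510–513, 1979.

[10] W. Li, B. Yi, P. J. Antsaklis, and H. Lin, "Data-driven linear quadratic control using output-feedback via non-minimal realization," arXiv:2605.16752, 2026.

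[11] Q. Chen, M. Liu, L. Wang, Z. Lin, and M. Fu, "Reinforcement learning-based output feedback LQR for continuous-time MIMO systems," arXiv:2608.11750, 2026.

[12] C. Possieri, "Derivative free data-driven stabilization of continuous-time linear systems from input-output data," *IEEE Control Syst. Lett.*, vol. 10, pp. 67–72, 2026.

[13] M. Wakaiki, "Data-driven stabilization of continuous-time systems with noisy input-output data," arXiv:2602.02992, 2026.

[14] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indag. Math.*, vol. 31, pp. 443–448, 1969.

[15] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.
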